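# The limit of the positive-map gap at diagonal one half

Claude

*Autonomous unpublished manuscript*

**A sharp inequality for incoherent projectors and vanishing leakage, with two different extremal examples**

## Abstract

A positive map chooses a vector $f(y)$ in the closed orthant of each sign vector $y$. The symmetric-storage bound $\alpha_-\le 2-10^{-29}$ of [1] rests on an inequality for positive maps near the range of an incoherent projector: their nonlinear Fourier weight $R$ and the squared skew part $s$ of their linear term cannot both be small. We determine all limiting pairs $(R,s)$ for normalized maps when the projector has diagonal at most $1/2+o(1)$ and off-diagonal entries $o(1)$, and the mean-square distance of $f$ from its range is $o(1)$. They fill the triangle with vertices $(1-2/\pi,0)$, $(0,1/4)$ and $(1,0)$. In this limit the population gap $0.032$ of [1] therefore improves to $1-2/\pi=0.3633\ldots$, and no further. The first vertex comes from a Gaussian construction, and the second from an exactly linear map on a tree. The error terms are independent of the dimension but are not explicit. No new bound on $\alpha_-$ is claimed.

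## 1 Result, scope, and reading guide

In the limit just described, we prove

$$\boxed{\ \frac{R}{1-2/\pi}+4s\ \ge\ 1-o(1).\ }\tag{1}$$

It follows that $R+2s\ge1-2/\pi-o(1)$ and $R+s\ge1/4-o(1)$, and both constants are optimal. Under the same assumptions, Theorem 3.1 of [1] gives $3/80$ and $1/80$.

**Proof status.** Theorems 1.1–1.3 are proved here from standard facts, chiefly hypercontractivity on the cube. The network corollary in Section 10 also uses lemmas of the working manuscript [1] and a theorem of Oymak and Tropp. Those inputs are listed there.

### 1.1 The extremal problem

Let $y$ be uniform on $\{-1,1\}^m$ and let $P$ be an orthogonal projector on $\mathbb R^m$. A map $f:\{-1,1\}^m\to\mathbb R^m$ is *positive* if $y_if_i(y)\ge0$ for all $i$ and $y$. It is *normalized* if $\mathbb E\|f\|^2=1$. For a normalized map put

$$M=\mathbb E[f(y)y^\top],\qquad R=1-\|M\|_F^2,\qquad s=\big\|\tfrac12(M-M^\top)\big\|_F^2,\qquad \ell=\mathbb E\|(I-P)f\|^2 .$$

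We call $\ell$ the *leakage*. The reciprocity gap used in [1] is $1-\operatorname{tr}M^2=R+2s$.

Call $P$ *$\varepsilon$-incoherent* if $P_{ii}\le\frac12+\varepsilon$ for all $i$ and $|P_{ij}|\le\varepsilon$ for $i\ne j$. Call it *$\varepsilon$-flat* if also $P_{ii}\ge\frac12-\varepsilon$ for all $i$. A pair $(P,f)$ is *$\varepsilon$-admissible* if $P$ is $\varepsilon$-incoherent, $f$ is positive and normalized, and $\ell\le\varepsilon$. No relation between $\varepsilon$ and $m$ is imposed.

**Theorem 1.1 (The attainable triangle).** *The limits of $(R,s)$ along $\varepsilon$-admissible pairs with $\varepsilon\to0$ are exactly the points satisfying*

$$\frac{R}{1-2/\pi}+4s\ge1,\qquad R+4s\le1,\qquad s\ge0 .$$

*Each of these points is a limit of pairs with $\varepsilon$-flat projectors.*

For a positive map $u$ with unit-vector values, [1] introduces the kernel $h(x,y)=(u(x)^\top y)(u(y)^\top x)$. Write

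$$\lambda_+(u)=\sup\{\mathbb E[g(x)h(x,y)g(y)]:\ g\ge0,\ \mathbb Eg^2\le1\},$$

where $x,y$ are independent and uniform. Corollary 4.1 of [1] bounds this by $0.968$.

**Theorem 1.2 (The optimal kernel constant).** *For every $\xi>0$ there is $\varepsilon>0$ such that the following hold in every dimension.*

*(a) If $(P,u)$ is $\varepsilon$-admissible and $u$ has unit-vector values, then $\lambda_+(u)\le2/\pi+\xi$.*

*(b) Every $\varepsilon$-flat $P$ admits a positive map $u$ with unit-vector values, leakage at most $\xi$, and $\lambda_+(u)\ge2/\pi-\xi$.*

In particular, under the numerical hypotheses of that corollary, $0.968$ cannot be replaced by any number below $2/\pi$. Once the diagonal is bounded away from $1/2$ from below, the behavior changes abruptly.

**Theorem 1.3 (Below one half).** *Let $0<\delta\le\frac12$ and $\mu>0$. If $P_{ii}\le\frac12-\delta$ and $|P_{ij}|\le\mu$ for $i\neq j$, then every normalized positive map satisfies*

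$$\|M\|_F^2\le\frac{24}{\delta}\Big(\sqrt\ell+e^{-\delta^2/(4\mu)}\Big).$$

### 1.2 Why there are two extremal examples

Positivity makes the part of $f_i$ that is odd in $y_i$ dominate the even part. Incoherence allows the odd parts to carry only half of the low-degree energy. These two constraints nearly meet, and this forces $M$ to be determined by its diagonal.

We estimate the diagonal by testing $f$ against the solution of a contraction equation. If all coordinates of that solution have comparable size, it is Gaussian, which produces $2/\pi$. But a small entry $P_{ij}$ can still transmit a single sign $y_j$ to a much smaller coordinate $i$. The tree example uses this effect at every level. The proof of (1) must therefore handle arbitrarily many scales. It does so by conditioning on the larger scales, and by observing that influence between very different scales contributes almost nothing to $\operatorname{tr}M^2$.

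**Notation and order of reading.** A *field* is a vector-valued function on the cube. Products and absolute values of vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The variable $G$ is standard Gaussian.

Let $\mathbb E_j$ average over $y_j$, and put $D_jh=\mathbb E_j[y_jh]$, so that $h=\mathbb E_jh+y_jD_jh$. The total influence is

$$\mathcal I(h)=\sum_j\|D_jh\|_2^2=\sum_S|S|\,\|\hat h(S)\|^2 .$$

For a matrix $V$, the matrix $V^\circ$ is its off-diagonal part.

Part I derives the theorems from two probability estimates. Part II proves those estimates. Part III returns to the network.

# Part I. The sharp inequality and the examples

## 2 The diagonal determines the linear term

Put

$$Q=I-P,\qquad U=2P-I,\qquad K_{ij}=(U^\circ_{ij})^2,\qquad \kappa_i=M_{ii}=\mathbb E|f_i| .$$

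Split each Fourier coefficient $c^S=\hat f(S)$ as $c^S_{\rm in}+c^S_{\rm out}$, supported on $S$ and on its complement.

Positivity says $D_if_i\ge|\mathbb E_if_i|$. For $0<\theta\le1$, the noise operator that multiplies level $k$ by $\theta^{k/2}$ is an averaging operator, so it preserves this inequality. Taking norms and summing over $i$ gives

$$\sum_S\theta^{|S|}\|c^S_{\rm out}\|^2\le\sum_S\theta^{|S|-1}\|c^S_{\rm in}\|^2 .\tag{2}$$

As in [1, Lemma 2.2], the absolute row sums give, for nonempty $S$,

$$\|P_{SS}\|_{\rm op}\le\max_iP_{ii}+(|S|-1)\max_{i\ne j}|P_{ij}| .\tag{3}$$

**Lemma 2.1 (Reduction to the diagonal).** *Every $\varepsilon$-admissible pair with $0<\varepsilon\le1/4$ satisfies $\|M-2P\operatorname{diag}(\kappa)\|_F^2\le18\sqrt\varepsilon$. Consequently, up to errors $O(\varepsilon^{1/4})$,*

$$R=1-2\|\kappa\|^2,\qquad \operatorname{tr}M^2=\|\kappa\|^2+\kappa^\top K\kappa,\qquad 2s=\|\kappa\|^2-\kappa^\top K\kappa .\tag{4}$$

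*Proof.* For $c=c^S$, expand the square and use (3):

$$\begin{aligned}\|c-2Pc_{\rm in}\|^2&=\|c\|^2-4\|c_{\rm in}\|^2+4(Qc)^\top c_{\rm in}+4c_{\rm in}^\top Pc_{\rm in}\\&\le\|c_{\rm out}\|^2-\|c_{\rm in}\|^2+4\varepsilon|S|\,\|c\|^2+4\|Qc\|\,\|c\| .\end{aligned}$$

Multiply by $\theta^{|S|}$, with $\theta=1-\sqrt\varepsilon$, and sum over $S$. By (2), the first two terms contribute at most $1-\theta$. The third contributes at most $4\varepsilon/(1-\theta)$, and the fourth at most $4\sqrt\ell$. The total is at most $9\sqrt\varepsilon$. Keeping only singletons on the left proves the first assertion, since $\theta\ge1/2$.

Comparing diagonals shows that $(2P_{ii}\kappa_i)_i$ is within $O(\varepsilon^{1/4})$ of $\kappa$. Hence, up to errors of that order, $\|M\|_F^2=4\sum_iP_{ii}\kappa_i^2=2\|\kappa\|^2$ and $M=(I+U^\circ)\operatorname{diag}(\kappa)$. This gives (4). ∎

*Proof of Theorem 1.3.* Set $\theta=(1+2\delta)^{-1}$ and $\Sigma=\sum_S\theta^{|S|}\|c^S\|^2$. By (2),

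$$\Sigma\le2(1+\delta)\sum_S\theta^{|S|}\|c^S_{\rm in}\|^2 .$$

If $|S|\le\delta/(4\mu)$, then (3) gives

$$\|c_{\rm in}\|^2\le\|(Pc)_S\|^2+2\|c\|\|Qc\|\le\big(\tfrac12-\tfrac{3\delta}4\big)\|c\|^2+2\|c\|\|Qc\| .$$

For larger $S$ we have $\theta^{|S|}\le e^{-\delta^2/(4\mu)}$. Thus

$$\Sigma\le(1-\delta/2)\Sigma+6\sqrt\ell+3e^{-\delta^2/(4\mu)} .$$

The theorem follows from $\|M\|_F^2\le2\Sigma$. ∎

The order $1/\mu$ in the exponent is best possible. Take $P=\mathbf 1\mathbf 1^\top/m$ and normalize the map $y\,1_{\{y=\pm\mathbf 1\}}$. Then $\mu=1/m$, $\ell=0$ and $\|M\|_F^2=m2^{1-m}$.

## 3 A contraction equation and two estimates

Let $V$ be a symmetric $n\times n$ matrix with $\|V\|_{\rm op}\le1$ and $|V^\circ_{ij}|\le\mu$. Extend the earlier notation by

$$K_{ij}=(V_{ij}^\circ)^2,\qquad A=I+(\pi/2-1)K .$$

The row sums of $K$ are at most one. Hence $A$ is positive definite and $\|A\|_{\rm op}\le2$.

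A *cavity field* is a field $a$ on $\{-1,1\}^n$ such that $a_i$ does not depend on $y_i$. Define

$$(\mathcal Va)_i=\mathbb E_i\big(V(ya)\big)_i=\sum_{j\ne i}V_{ij}\,y_j\,\mathbb E_ia_j .$$

This operator preserves cavity fields and has $L^2$ norm at most one. So for $0<\rho<1$ and deterministic vectors $v\ge0$ and $r$, there is a unique pair of cavity fields with

$$a=v+\rho|b|,\qquad b=r+\mathcal Va .\tag{5}$$

Associate with it the numbers

$$\beta_i=\mathbb E|b_i|,\qquad t_i=\Big(\sum_jK_{ij}\|a_j\|_2^2\Big)^{1/2}.$$

By the triangle inequality and the column sums of $K$, the vector $t$ is a $1$-Lipschitz function of the vector $(\|a_j\|_2)_j$.

**Lemma 3.1 (Elementary bounds).** *If $r=0$, then*

$$\|b\|_2\le\|a\|_2\le\frac{\|v\|}{1-\rho},\qquad \mathcal I(a_i)\le\rho^2\mathcal I(b_i),\qquad \mathcal I(b)\le\frac{\|a\|_2^2}{1-\rho^2},$$

*and*

$$V(ya)=b+(V_{ii}y_ia_i)_i+d,\qquad\text{where }\ \|d\|_2^2\le2\mu\,\mathcal I(a).\tag{6}$$

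*Proof.* The first bounds follow from (5). The second holds because $\big|D_j|b_i|\big|\le|D_jb_i|$. Conditional expectation only deletes Fourier coefficients, so $\mathcal I(b)\le\mathcal I(ya)=\|a\|_2^2+\mathcal I(a)$. This gives the third.

The Fourier coefficient of $ya$ at $S$ is supported on $S$. Multiplying it by $V^\circ_{SS}$ gives the coefficient of $d$. Since $\|V^\circ_{SS}\|_{\rm op}\le\min\{2,\mu(|S|-1)\}$, its square is at most $2\mu(|S|-1)$. Summing over $S$ proves (6). ∎

The next two statements are proved in Part II. In both, $\rho$ is fixed, $\mu\to0$, and the errors are uniform in all other data, including $n$. We write $\mathsf W_2$ for the quadratic Wasserstein distance between laws.

**Proposition 3.2 (Gaussian marginals).** *If $|r_i|\le1$ and $0\le v_i\le1$, then*

$$\sum_i\mathsf W_2(b_i,\ r_i+t_iG)^2=o(n).$$

*If also $1/n=O(\mu^2)$, then the random variable $\big\|\,y|b|+b\,\big\|$ has variance $o(n)$.*

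**Proposition 3.3 (An estimate across all scales).** *If $r=0$, $v\ge0$ and $\|v\|\le2$, then*

$$\rho^2\beta^\top A\beta\le\|b\|_2^2+o(1).$$

The second proposition places no restriction on the ratios $v_i/v_j$. In that generality the $b_i$ need not be close to Gaussian.

## 4 The dual test and the strict limit on the diagonal

**Proposition 4.1.** *Along $\varepsilon$-admissible pairs with $\varepsilon\to0$, and with $A$ formed from $V=U$,*

$$\limsup\ \kappa^\top A\kappa\le\tfrac12 .$$

*Proof.* Put $T=\kappa^\top A\kappa$. We may pass to a subsequence and assume $T\to T_0>0$. Fix $\rho$, and solve (5) with $V=U$, $\mu=2\varepsilon$, $r=0$ and $v=A\kappa$. Since $\kappa\ge0$ and $\|\kappa\|\le1$, we have $v\ge0$ and $\|v\|\le2$. By Lemma 3.1, $\|a\|_2$ and $\mathcal I(a)$ stay bounded. Set $z=(1-\rho)\|a\|_2$.

We first bound $z$ from below. We have $\|Uf-f\|_2\to0$, $U_{ii}\le2\varepsilon$ and $y_if_ia_i\ge0$. So (6) gives

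$$\langle|f|,a\rangle=\langle f,ya\rangle=\langle f,U(ya)\rangle+o(1)\le\langle|f|,|b|\rangle+o(1).$$

Because $a$ and $b$ are cavity fields, $\langle ya,b\rangle=0$. Another use of (6) yields

$$\|P(ya)\|_2^2=\tfrac12\|a\|_2^2+\tfrac12\langle ya,U(ya)\rangle\le\tfrac12\|a\|_2^2+o(1).$$

Combining these bounds,

$$T=\kappa^\top v=\big\langle|f|,\,a-\rho|b|\big\rangle\le(1-\rho)\langle f,P(ya)\rangle+o(1)\le\frac z{\sqrt2}+o(1).\tag{7}$$

For an upper bound on $z$, square the first equation in (5):

$$\|a\|_2^2=\|v\|^2+2\rho\,\kappa^\top A\beta+\rho^2\|b\|_2^2 .$$

Cauchy–Schwarz for $A$ and Proposition 3.3 give $\rho\,\kappa^\top A\beta\le\sqrt T\,\|a\|_2+o(1)$. Therefore

$$(1+\rho)z^2\le4(1-\rho)+2\sqrt T\,z+o(1).$$

Divide by $z$ and apply (7):

$$(1+\rho)\sqrt2\,T_0\le\frac{4(1-\rho)}{\sqrt2\,T_0}+2\sqrt{T_0}.$$

Letting $\rho\uparrow1$ gives $T_0\le1/2$. ∎

By (4),

$$\kappa^\top A\kappa=\tfrac\pi4(1-R)-(\pi-2)s+o(1),$$

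so Proposition 4.1 is exactly (1). Also by (4),

$$R+4s=1-2\kappa^\top K\kappa+o(1)\le1+o(1).$$

Hence every limit point lies in the triangle of Theorem 1.1.

## 5 Examples filling the triangle

### 5.1 The Gaussian vertex, for every flat projector

Take any sequence of $\varepsilon$-flat projectors with $\varepsilon\to0$. One choice is $(I+H)/2$, with $H$ a normalized symmetric Hadamard matrix.

Fix $\rho$, and solve (5) with $V=U$, $\mu=2\varepsilon$, $r=0$ and $v=\mathbf 1$. Since $U^2=I$, the row sums of $K$ equal $1-U_{ii}^2=1-o(1)$. In particular $m\mu^2\ge1-o(1)$.

The function $\psi(x)=\big\|1+\rho x|G|\big\|_2$ is a $\rho$-contraction of $[0,\infty)$. Its fixed point $t_*$ satisfies $t_*^2\ge1+\rho^2t_*^2$, so $t_*\to\infty$ as $\rho\uparrow1$.

By Proposition 3.2, the vectors $(\|a_i\|_2)_i$ and $(\psi(t_i))_i$ differ by $o(\sqrt m)$. The Lipschitz property of $t$ then gives

$$\|t-t_*\mathbf 1\|\le\rho\,\|t-t_*\mathbf 1\|+o(\sqrt m).$$

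Thus $\sum_i\mathsf W_2(b_i,t_*G)^2=o(m)$.

Now define

$$f=y|b|+b .$$

This map is positive. It has $\|f\|_2^2=2\|b\|_2^2=(2t_*^2+o(1))m$ and $\mathbb E|f_i|=\beta_i$. By (5) and (6),

$$\|f-2P(ya)\|_2\le\big\||b|-a\big\|_2+o(\sqrt m)\le\big(1+(1-\rho)t_*+o(1)\big)\sqrt m .$$

After normalization, the leakage is at most $\frac12(t_*^{-1}+1-\rho)^2+o(1)$, and $\|\kappa-\mathbf 1/\sqrt{\pi m}\|\to0$. The variance assertion of Proposition 3.2 shows that the norm of the normalized map tends to $1$ in $L^2$.

Let $\rho\uparrow1$ slowly enough to preserve these limits. Then $\ell\to0$, while $\|\kappa\|^2$ and $\kappa^\top K\kappa$ both tend to $1/\pi$. Formula (4) gives

$$(R,s)\longrightarrow(1-2/\pi,\ 0).$$

### 5.2 The linear vertex, on a tree

Let $k\equiv1\pmod4$ be prime. Index the coordinates by the words $w$ over $\mathbb Z_k$ of lengths $1,\dots,k+1$. The parent $w^-$ is obtained by deleting the last letter. Words differing only in that letter form a sibling group. Define

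$$f_w(y)=k^{-|w|/2}\,(y_w+y_{w^-})\quad\text{for }2\le|w|\le k,$$

and put $f_w=0$ on the first and last levels.

This map is linear and positive, with $\|f\|_2^2=2(k-1)$. Its matrix is triangular, so the trace of its square is $k-1$. After normalization,

$$R=0,\qquad s=\tfrac14 .$$

It remains to find a flat projector with small leakage. Let $\Pi$ subtract the mean from each sibling group on levels $1,\dots,k$, and vanish on the last level. Let $(Jx)_w=x_{w^-}/\sqrt k$ for $|w|\ge2$, and $(Jx)_w=0$ on level one.

The map $J$ is isometric on the range of $\Pi$. Its values are constant on sibling groups, so they are orthogonal to that range. Consequently

$$P_0=\tfrac12(I+J)\,\Pi\,(I+J)^\top$$

is an orthogonal projector.

On each sibling group of the last level, let $P_1$ project onto the characters of $\mathbb Z_k$ whose frequencies are nonzero quadratic residues. This Paley projector [11] is real. Its diagonal entries are $(k-1)/(2k)$, and the Gauss sum shows that its other entries are $(-1\pm\sqrt k)/(2k)$. It annihilates constants, so $P_0P_1=0$ and $P=P_0+P_1$ is a projector.

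On the first $k$ levels, $\Pi$ differs entrywise from the identity by at most $1/k$. The entries of $J\Pi$ and $J\Pi J^\top$ are at most $k^{-1/2}$ and $k^{-1}$ in absolute value. Hence $P$ is $O(k^{-1/2})$-flat.

Put $x_w=k^{-|w|/2}y_w$ for $|w|\le k$, and $x_w=0$ on the last level. Then

$$\|f-(I+J)x\|_2^2=2,\qquad \|x-\Pi x\|_2^2=1 .$$

The vector $(I+J)\Pi x$ lies in the range of $P$, so $\|Qf\|_2\le\sqrt2+2$. The normalized leakage is at most $6/(k-1)$. Letting $k\to\infty$ gives the vertex $(0,1/4)$.

Thus incoherence and small leakage do not, by themselves, force any nonlinearity. In this example the whole gap comes from the skew part.

### 5.3 The remaining points

Take the normalized tree pair $(P,f)$, of dimension $m$. With the projector $P\oplus P$, use the map

$$(y,y')\longmapsto\big(2^{m/2}\,1_{\{y'=\mathbf 1\}}f(y),\ 0\big).$$

It is positive and normalized, and has the same leakage. Its linear term has squared norm $2^{-m}$. This gives the vertex $(1,0)$.

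Finally, given pairs $(P,f)$ and $(P',f')$ and $0\le q\le1$, use $P\oplus P'$ and the map $(\sqrt q\,f(y),\sqrt{1-q}\,f'(y'))$. Each of $R$, $s$ and $\ell$ is the corresponding convex combination. So every point of the triangle is attained with flat projectors, and Theorem 1.1 is proved. ∎

## 6 A population kernel gap of $1-2/\pi$

*Proof of Theorem 1.2.* Expanding the kernel gives $\mathbb E[g(x)h(x,y)g(y)]=\operatorname{tr}M_g^2$, where $M_g=\mathbb E[g\,u\,y^\top]$ and $\|M_g\|_F\le\|g\|_2$.

For (a), we use the division into good and bad labels from [1]. Let $B=\{y:\|Qu(y)\|^2>\sqrt\varepsilon\}$, so that $\mathbb P(B)\le\sqrt\varepsilon$. If $\|Z\|_F=1$, then $\mathbb E\|Zy\|^4\le3$. Hence, for $\|g\|_2\le1$,

$$\big|\mathbb E[g1_B\,u^\top Zy]\big|\le\big(\mathbb E[1_B\|Zy\|^2]\big)^{1/2}\le(3\sqrt\varepsilon)^{1/4}.$$

So deleting $B$ changes $M_g$ by $o(1)$, uniformly in $g$. The remaining map $g1_{B^c}u$ is either zero or, after normalization, $\sqrt\varepsilon$-admissible. Since $4(1-2/\pi)<2$, inequality (1) gives $R+2s\ge1-2/\pi-o(1)$ for it. This proves (a).

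For (b), it suffices to consider a sequence of $\varepsilon$-flat projectors with $\varepsilon\to0$. Let $f$ be the normalized map of Section 5.1. Put $u=f/\|f\|$, with $u=y/\sqrt m$ where $f=0$. Then $\|u-f\|_2^2=\mathbb E(\|f\|-1)^2\to0$. The leakage of $u$ tends to zero, and the choice $g=1$ gives $\lambda_+(u)\ge2/\pi-o(1)$. ∎

# Part II. Proofs of the probability estimates

## 7 Gaussian marginals for bounded data

Hypercontractivity states that $\|h\|_p\le(p-1)^{d/2}\|h\|_2$ for $p\ge2$ and $\deg h\le d$ [2, Theorem 9.21]. Together with Hölder's inequality, it bounds the $L^2$ norm of a product of boundedly many polynomials of bounded degree by a constant times the product of their $L^2$ norms.

We also use the following bound. If each $h_j$ is independent of $y_j$, then

$$\Big\|\sum_jy_jh_j\Big\|_2^2=\sum_j\|h_j\|_2^2+\sum_{j\ne l}\mathbb E[D_lh_j\,D_jh_l]\le\sum_j\big(\|h_j\|_2^2+\mathcal I(h_j)\big).\tag{8}$$

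*Proof of Proposition 3.2.* Work along an arbitrary sequence of data with $\mu\to0$. Constants $C$ do not change along the sequence, and $O(\mu)$ refers to $L^2$ norm. For a field $w$, put $\nabla_wh=\sum_jw_jD_jh$.

Call a sequence of cavity fields $a$ *regular* if its degree is bounded and:

1. $\|a_i\|_2\le C$, $\ \|D_ja_i\|_2\le C\mu$ and $\sum_i\|D_ja_i\|_2^2\le C$, for all values of the free indices.
2. For every field $w$ of bounded degree and bounded $L^2$ norm, there are numbers $z_i$ with $\|\nabla_wa_i\|_2\le z_i+C\mu$ and $\sum_iz_i^2\le C$. Here $C$ depends on $w$ only through those two bounds.

In Steps 1–4, $a$ denotes an arbitrary regular sequence, and $t$ is formed from it as in Section 3.

*Step 1: polynomials.* Deterministic fields with bounded entries are regular. The product rule is

$$D_j(hh')=hD_jh'+h'D_jh-2y_jD_jh\,D_jh' .$$

Suppose that $h,h'$ have bounded degree and norm, and that $\max_j\|D_jh\|_2\le C\mu$. Then Cauchy–Schwarz in $j$ gives

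$$\nabla_w(hh')=h\nabla_wh'+h'\nabla_wh+O(\mu).\tag{9}$$

Hence sums and coordinatewise products of regular fields are regular.

*Step 2: the operator $\mathcal V$.* Put $h_i=\sum_jV^\circ_{ij}y_ja_j$, so that $(\mathcal Va)_i=\mathbb E_ih_i$. We have

$$D_jh_i=V^\circ_{ij}a_j+\sum_lV^\circ_{il}\,y_lD_ja_l .$$

By (8), $\|h_i\|_2\le C$ and

$$\|D_jh_i\|_2^2\le C\Big(K_{ij}+\sum_lK_{il}\|D_ja_l\|_2^2\Big).$$

So condition 1 holds for $h$, and therefore for $\mathcal Va$.

Next write $y_l\nabla_wa_l=y_l\,\mathbb E_l\nabla_wa_l+x_l$, where

$$x_l=D_l\nabla_wa_l=\sum_jD_lw_j\,D_ja_l .$$

By (8) and condition 2,

$$\Big\|\sum_lV^\circ_{il}\,y_l\,\mathbb E_l\nabla_wa_l\Big\|_2^2\le C\sum_lK_{il}(z_l+C\mu)^2\le C\mu^2 .$$

It follows that

$$\nabla_wh_i=\big(V^\circ(wa+x)\big)_i+O(\mu).\tag{10}$$

We have $\|x\|_2^2\le C\,\mathcal I(w)\max_l\mathcal I(a_l)\le C$, $\ \|wa\|_2\le C$ and $\|V^\circ\|_{\rm op}\le2$. Thus $h$ satisfies condition 2.

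Finally, $h_i-(\mathcal Va)_i=y_iD_ih_i=O(\mu)$, and $\nabla_w$ is $L^2$-bounded on polynomials of bounded degree. So $\mathcal Va$ is regular.

*Step 3: averages.* Let $c$ be regular, and let $Y=\sum_lp_lc_l$ for deterministic weights with $\sum_l|p_l|\le1$ and $\|p\|\le C\mu$. If $\mathcal I(Y)>0$, apply condition 2 with $w_j=D_jY/\sqrt{\mathcal I(Y)}$:

$$\sqrt{\operatorname{Var}Y}\le\sqrt{\mathcal I(Y)}=\mathbb E\nabla_wY\le\sum_l|p_l|(z_l+C\mu)\le C\mu .\tag{11}$$

In particular, $\sum_jK_{ij}a_j^2=t_i^2+O(\mu)$.

*Step 4: moments.* Fix $i$ and take $w_j=V^\circ_{ij}a_j$. Then $\mathbb E[h_ig]=\mathbb E\nabla_wg$ for every $g$. By (10) and (11),

$$\nabla_wh_i=t_i^2+(V^\circ ZV^\circ)_{ii}+O(\mu),\qquad Z_{jl}=D_la_j\,D_ja_l .$$

Condition 1 gives $\mathbb E\|Z\|_F^2\le C\mu^2n$. So the middle term has $L^2$ norm at most $\sqrt\mu$, except for at most $C\mu n$ indices.

For the other indices, take $g=h_i^k$ and use (9). For each fixed $k\ge1$, uniformly over these indices,

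$$\mathbb Eh_i^{k+1}=k\,t_i^2\,\mathbb Eh_i^{k-1}+o(1),\qquad\mathbb Eh_i=0 .$$

These are the Gaussian moment recursions. Choose one such index for each term of the sequence, and pass to a subsequence on which $r_i$ and $t_i$ converge. The method of moments shows that $r_i+(\mathcal Va)_i$ and $r_i+t_iG$ have the same limit, both in $\mathsf W_2$ and against continuous functions of polynomial growth.

The exceptional indices form a vanishing fraction and have bounded moments. Both comparisons therefore hold on average over all $i$.

*Step 5: the absolute value.* Call a sequence of cavity fields *approximable* if, for every $\eta>0$, it is eventually within $\eta\sqrt n$ in $L^2$ of some regular sequence. Since $\mathcal V$ is a contraction, it preserves this class. Since $t$ is Lipschitz, the averaged $\mathsf W_2$ comparison extends to this class.

The function $|x|$ can be approximated by polynomials in $L^2$, uniformly over Gaussian laws with bounded mean and variance. To see this, truncate the integral in

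$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\theta x}{\theta^2}\,d\theta$$

at $\Theta$. The uniform error is $O(1/\Theta)$. The Taylor polynomials of the truncated integral converge locally uniformly and are dominated by $C_\Theta e^{\Theta|x|}$.

By Steps 1, 2 and 4, $|r+\mathcal Va|$ is approximable whenever $a$ is regular. By the Lipschitz property, the same is true whenever $a$ is approximable. Thus every iterate of $a\mapsto v+\rho|r+\mathcal Va|$, started at zero, is approximable. The $k$th iterate is within $C\rho^k\sqrt n$ of the solution of (5). Hence that solution is approximable, which proves the first assertion.

For the second assertion, approximate $b$ and $|b|$ by regular fields $b'$ and $c'$. Then

$$\frac1n\|yc'+b'\|^2=\frac1n\sum_i(c_i'^2+b_i'^2)+\frac2n\sum_iy_ic'_ib'_i$$

has vanishing variance, by (11) and (8). So does its square root, since $|\sqrt x-\sqrt{x'}|^2\le|x-x'|$. Letting the approximation error tend to zero completes the proof. ∎

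## 8 The inequality at a single scale

**Lemma 8.1 (A folded Gaussian inequality).** *For all real $r$ and $t\ge0$,*

$$\big(\mathbb E|r+tG|\big)^2\Big(r^2+\frac\pi2t^2\Big)\le(r^2+t^2)^2 .$$

*Proof.* The case $t=0$ is immediate, so assume $t=1$ and $r\ge0$. Put $x=r^2$ and $\varphi(r)=\mathbb E|r+G|$. Then $\varphi(0)=\sqrt{2/\pi}$, $\varphi'(0)=0$ and $\varphi''\le\sqrt{2/\pi}$. For $x\le1$, the left side is therefore at most

$$\Big(1+\frac x2\Big)^2\Big(1+\frac{2x}3\Big)=1+\frac53x+\frac{11}{12}x^2+\frac16x^3\le(1+x)^2 .$$

For $r\ge1$, write $\varphi(r)=r+2q(r)$, where $q(r)=\mathbb E(G-r)_+$. The Gaussian tail bound gives $q(r)\le\mathbb P(G>r)/r$, and $q'(r)=-\mathbb P(G>r)$. So both $q(r)$ and $rq(r)$ decrease on $[1,\infty)$. Since $q(1)=0.0833\ldots<0.09$, we get $\varphi(r)^2\le x+0.4$. Finally, $(x+0.4)(x+\pi/2)\le(x+1)^2$. ∎

Equality holds at $r=0$ and at $t=0$. These cases correspond to the Gaussian and tree examples.

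**Lemma 8.2 (Bounded data).** *For each $\rho$ there is a function $\omega_\rho(\mu)$, tending to zero with $\mu$, such that every solution of (5) with $|r_i|\le H$ and $0\le v_i\le H$ satisfies*

$$\rho^2\beta^\top A\beta\le\|b\|_2^2+\omega_\rho(\mu)H^2n .$$

*Proof.* By homogeneity take $H=1$. Then $\|a\|_2$ and $\|b\|_2$ are $O(\sqrt n)$. Put

$$\tau_i=\sqrt{r_i^2+t_i^2},\qquad g_i=\mathbb E|r_i+t_iG|/\tau_i\le1,$$

with $g_i=0$ if $\tau_i=0$. Proposition 3.2 gives $\|\beta-g\tau\|=o(\sqrt n)$ and $\sum_i\big|\tau_i^2-\|b_i\|_2^2\big|=o(n)$.

By the symmetry of $K$ and the arithmetic–geometric mean inequality,

$$\sum_{i,j}K_{ij}(g_i\tau_j)(g_j\tau_i)\le\sum_ig_i^2\sum_jK_{ij}\tau_j^2\le\rho^{-2}\sum_ig_i^2t_i^2+o(n).$$

The last step uses $\rho\|b_j\|_2\le\|a_j\|_2$, which holds because $v\ge0$. Therefore

$$\rho^2\beta^\top A\beta\le\sum_ig_i^2\Big(r_i^2+\frac\pi2t_i^2\Big)+o(n)\le\sum_i\tau_i^2+o(n),$$

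by Lemma 8.1. ∎

## 9 Passing from one scale to all scales

*Proof of Proposition 3.3.* Put

$$\sigma_i^2=\|a_i\|_2^2+\|b_i\|_2^2+\mathcal I(b_i).$$

Lemma 3.1 gives $\sum_i\sigma_i^2\le C_\rho$. Fix $L>1$. In this proof, $o_L(1)$ tends to zero as $L\to\infty$, at a rate depending only on $\rho$.

*Step 1: grouping by scale.* Choose $\theta$ uniformly in $[0,1]$. Group the indices according to which interval $[L^{\theta+k},L^{\theta+k+1})$ contains $\sigma_i$. Indices with $\sigma_i=0$ form one further block. Set

$$\chi=\sum_{i,j\text{ in different blocks}}K_{ij}\sigma_i\sigma_j .$$

If $0<\sigma_j\le\sigma_i$, the two indices are separated with probability at most $\log(\sigma_i/\sigma_j)/\log L$. Moreover $\sigma_i\sigma_j\log(\sigma_i/\sigma_j)\le\sigma_i^2/e$. So some $\theta$ gives $\chi\le C_\rho/\log L$, and we fix it.

List the blocks as $B_1,B_2,\dots$ in decreasing order of scale. Let $\mathcal F_k$ be generated by the signs in $B_1\cup\dots\cup B_k$, with $\mathcal F_0$ trivial.

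*Step 2: removing dependence on smaller scales.* Call a field *adapted* if its coordinates in $B_k$ are $\mathcal F_k$-measurable for each $k$. The orthogonal projection of $a$ onto adapted fields is the cavity field $\tilde a_i=\mathbb E[a_i\mid\mathcal F_k]$, $i\in B_k$.

For $i\in B_k$, split the sum defining $\mathcal V\tilde a$ into earlier blocks, the block $B_k$, and later blocks:

$$(\mathcal V\tilde a)_i=\tilde r_i+(\mathcal V_k\tilde a)_i+e_i .$$

The term $\tilde r_i$ is $\mathcal F_{k-1}$-measurable. Once the earlier signs are fixed, $\mathcal V_k$ is the operator of Section 3 for the principal submatrix $V_{B_kB_k}$.

Conditional expectations decrease both norm and influence. Hence (8) gives

$$\|e\|_2^2\le\sum_i\ \sum_{j\text{ in a later block}}K_{ij}\sigma_j^2\le\chi .$$

Define the adapted field $\tilde b_i=\tilde r_i+(\mathcal V_k\tilde a)_i$. Then $\|b-\tilde b\|_2\le\|a-\tilde a\|_2+\sqrt\chi$. The field $v+\rho|\tilde b|$ is also adapted, so Pythagoras gives

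$$\|a-\tilde a\|_2^2+\big\|\tilde a-v-\rho|\tilde b|\big\|_2^2=\big\|a-v-\rho|\tilde b|\big\|_2^2\le\rho^2\|b-\tilde b\|_2^2 .\tag{12}$$

It follows that $\|b-\tilde b\|_2\le\sqrt\chi/(1-\rho)=o_L(1)$.

*Step 3: bounding the input from larger scales.* Let $\bar b_i$ be $b_i$ clipped to $[-L\sigma_i,L\sigma_i]$. Suppose $\sigma_i>0$, and split $b_i$ at Fourier degree $d$. The upper part has norm at most $\sigma_i/\sqrt d$. For the lower part $h$, hypercontractivity gives

$$\|(|h|-L\sigma_i)_+\|_2\le\frac{\|h^2\|_2}{L\sigma_i}\le\frac{3^d\sigma_i}L .$$

Letting $d$ grow slowly with $L$ shows that $\|b-\bar b\|_2=o_L(1)$.

For $i\in B_k$, put $r^*_i=\mathbb E[\bar b_i\mid\mathcal F_{k-1}]$. Since $\tilde r_i=\mathbb E[\tilde b_i\mid\mathcal F_{k-1}]$, we have $\|\tilde r-r^*\|_2=o_L(1)$.

On each block, and for each value of the earlier signs, solve

$$a^*=v+\rho|b^*|,\qquad b^*=r^*+\mathcal V_ka^* .$$

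Since each $\mathcal V_k$ is a contraction,

$$\|\tilde b-b^*\|_2\le\|\tilde r-r^*\|_2+\big\|\tilde a-v-\rho|\tilde b|\big\|_2+\rho\|\tilde b-b^*\|_2 .$$

Together with (12), this proves $\|b-b^*\|_2=o_L(1)$.

*Step 4: adding the blocks.* On $B_k$, both $|r_i^*|$ and $v_i$ are at most $H_k=L\max_{j\in B_k}\sigma_j$. Moreover $\sum_kH_k^2|B_k|\le L^4C_\rho$.

Let $A'$ be the block-diagonal part of $A$, which is positive definite, and put $\beta^*=\mathbb E|b^*|$. Apply Lemma 8.2 on $B_k$, conditionally on $\mathcal F_{k-1}$. Take expectations, use Jensen's inequality for the quadratic form, and sum over $k$:

$$\rho^2\beta^{*\top}A'\beta^*\le\|b^*\|_2^2+C_\rho L^4\omega_\rho(\mu).$$

We have $\|\beta-\beta^*\|\le\|b-b^*\|_2$. Also $\beta^\top(A-A')\beta\le\chi$, because $\beta_i\le\sigma_i$. Therefore

$$\rho^2\beta^\top A\beta\le\|b\|_2^2+o_L(1)+C_\rho L^4\omega_\rho(\mu).$$

Let $\mu\to0$ first, and then $L\to\infty$. ∎

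# Part III. The network consequence and the remaining problem

## 10 The center gap as the load approaches two

Consider $N$ neurons and $m=\lfloor\alpha N\rfloor$ independent uniform patterns, with $1.99\le\alpha<2$. In [1, §24], row $i$ of the *center matrix* $W$ is a regularized maximum-margin classifier for neuron $i$, with its bias deleted and its norm set to one. Put

$$\Gamma_N=\inf_{t\ge0,\ \|t\|=1}\ \sum_{i<j}(t_iW_{ij}-t_jW_{ji})^2 .$$

The storage argument of [1] uses the lower bound $0.03$ for this quantity.

Let $X$ consist of the bias row and all but $k$ rows of the pattern matrix. Let $P_X$ project onto $\ker X$, and let $u_X$ be the positive unit selector of [1, §6]. Choose the regularization so that the excess $D$ in [1, (10)] is at most $2-\alpha$. We import four facts.

* **Regularity** [1, proof of Lemma 20.2, and §21]. For fixed $k$, the largest entry of $P_X-(1-1/\alpha)I$ in absolute value tends to zero in probability. Also $\|X\|_{\rm op}\le10\sqrt m$ with probability tending to one.
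* **Leakage** [1, (11), Lemma 10.1 and Theorem 19.1]. For fixed $k$, $\limsup_N\mathbb E\|(I-P_X)u_X(y)\|^2\le1250(2-\alpha)$.
* **Transfer** [1, Theorem 22.1, Corollary 22.2 and Lemma 24.2, combined as in §7]. The quantity $\Gamma_N-1+\lambda_+(u_X)$ tends to zero in probability as $N\to\infty$ and then $k\to\infty$.
* **Restricted singular values** [3, Theorem 9.1]. Let $B$ be a $d\times m$ matrix of independent uniform signs, with $d/m\to1/\alpha$. Let $\mathcal T$ be a deterministic closed subset of the unit sphere, of Gaussian width $w(\mathcal T)$. With probability tending to one, $\min_{x\in\mathcal T}\|Bx\|^2\ge(\sqrt d-w(\mathcal T))_+^2-o(m)$.

**Corollary 10.1.** *With this regularization, and given these inputs, every $\xi>0$ satisfies*

$$\lim_{\alpha\uparrow2}\ \limsup_{N\to\infty}\ \mathbb P\big\{|\Gamma_N-(1-2/\pi)|>\xi\big\}=0 .$$

*Proof.* By the first two inputs and Markov's inequality, for any fixed $\varepsilon$, the projector $P_X$ is $\varepsilon$-flat and $(P_X,u_X)$ is $\varepsilon$-admissible with probability tending to one in this limit. Theorem 1.2(a) gives $\lambda_+(u_X)\le2/\pi+o(1)$.

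For the reverse bound, fix a small $\delta>0$ and let

$$\mathcal T=\{x\ge0:\ \|x\|=1,\ \mathbf 1^\top x\le(\pi^{-1/2}-\delta)\sqrt m\}.$$

For a standard Gaussian vector $g$, the unit vector $g_+/\|g_+\|$ has coordinate sum $(\pi^{-1/2}+o(1))\sqrt m$. Its distance from $\mathcal T$ is thus at least $\delta-o(1)$. As in [1, (13)], it follows that $w(\mathcal T)\le(1-\delta^2/2+o(1))\sqrt{m/2}$.

The matrix $B=X\operatorname{diag}(y)$ has independent uniform sign entries. By the fourth input, $\|Bx\|\ge\delta^2\sqrt m/4$ on $\mathcal T$ with probability tending to one. On the other hand, $x=|u_X(y)|$ satisfies

$$\|Bx\|\le10\sqrt m\,\|(I-P_X)u_X(y)\|$$

on the operator-norm event. So the probability that $x\in\mathcal T$ vanishes in our limit. Since $\delta$ is arbitrary, $\mathbf 1^\top\kappa\ge(\pi^{-1/2}-o(1))\sqrt m$ in probability over $X$.

The row sums of $K$ are $1-o(1)$. By (4) and Cauchy–Schwarz for $I+K\succeq0$,

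$$\lambda_+(u_X)\ge\operatorname{tr}M^2\ge\frac{(\mathbf 1^\top(I+K)\kappa)^2}{\mathbf 1^\top(I+K)\mathbf 1}-o(1)\ge\frac2\pi-o(1).$$

The limiting error bounds do not depend on $k$, so the transfer input completes the proof. ∎

## 11 What has and has not been settled

As the load approaches two, the reciprocity step of [1] now has its optimal constant. Its final comparison, inequality (17) there, needs twice the squared distance from feasible rows to their centers to be below the gap. In this limit, no better estimate for those centers can make the comparison tolerate a distance of $0.427$, because $\sqrt{(1-2/\pi)/2}<0.427$. The value of $\alpha_-$ is not determined here.

Our leakage hypothesis is the one used in Corollary 4.1 and Section 6 of [1]. It is stronger than the first-level condition in Theorem 3.1 there.

Without a leakage hypothesis, inequality (6) of [1] is already nearly optimal. To see this, take a flat $P$ and $f=y\,(y\,Py)_+$, and put $F=\|f\|_2^2$. The central limit theorem gives $F=(1-c+o(1))\operatorname{tr}P$, where $c=0.03766\ldots$ is the constant $c(1/2)$ of [1, §5]. Since $\operatorname{tr}(MP)=F$, Cauchy–Schwarz yields $\|MP\|_F^2\ge(1-c-o(1))F$. So the constant $3/80$ in that inequality cannot be raised above $c$.

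We have not found an explicit rate in (1), or the attainable region for a fixed diagonal above $1/2$. The region for fixed positive leakage is also left open. It is the case relevant at load $1.9$.

## 12 Earlier work and differences of setting

The quantities $R$ and $s$, the kernel $h$, and the idea of deriving a gap from incoherence come from [1]. That is the only earlier bound we know for this extremal problem. The critical role of dimension $m/2$ goes back to Cover [4]. For random subspaces, the positive-part Gaussian profile is suggested by Gordon's comparison [5] and appears in [1, §8]. Gardner, Gutfreund and Yekutieli [6] studied typical reciprocity by replicas in diluted networks. Theorem 1.1 concerns all incoherent deterministic projectors and all admissible maps.

Equation (5) is a relative of the memory-free message-passing iterations studied by Dudeja, Lu and Sen [7], and Proposition 3.2 is a state-evolution statement of that familiar kind. Their theorem assumes entries of size at most $n^{-1/2+o(1)}$. So does the result of Gorini, Jones, Kunisky and Pesenti [8] on deterministic orthogonal matrices. Chen, Zhang, Ji, Dong and Liu [9] use such iterations to construct primal and dual vectors for basis pursuit, under a column $\ell_4$ bound of order $n^{-1/4}$.

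We included a proof of Proposition 3.2 because our blocks satisfy no dimension-dependent entry bound. It uses discrete integration by parts in the manner of Nourdin, Peccati and Reinert [10]. Randomly shifted partitions are also a standard device. The contributions claimed here are the inequality across all scales, the tree example, and the resulting exact region.
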